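\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\V}[1]{\mathbf{#1}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathrm{R}}
\newcommand{\h}{\mathrm{h}}
\newcommand{\p}{\mathrm{p}}
\newcommand{\q}{\mathrm{q}}
\newcommand{\Risk}{\mathcal{R}}

\title{Random Labels Calibrate the Error Bound of\\ Minimax Risk Classifiers in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimax risk classifiers (MRCs) are learned by a linear program whose optimal value is reported as a bound on the classification error. With more features than samples, the program solved in practice does not meet the conditions behind this bound. We show that its validity can be tested by solving the same program once more with coin-flip labels. For the usual binary program with bounded features, if that run returns nearly $1/2$, then the value for the true labels bounds the true error up to a vanishing remainder. This holds for every distribution of instances, allows super-polynomially many features, and needs no inflation of the confidence vector. A related test applies to any number of classes. We also find the sharp worst-case width of the confidence vector for $m$ features and $n$ samples, which is $\sqrt{2\log(m/n)}$ standard errors. With the default width of one standard error, the reported value tends to zero on pure noise.
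\end{abstract}

\section{Introduction}

Classification problems in genomics and medicine typically have many more features than samples. Held-out data are then scarce, and an error estimate obtained at training is valuable. Minimax risk classifiers (MRCs) offer one, namely the optimal value of the linear program (LP) that learns them \citep{MRG23}. \citet{BMP23} compute this worst-case error probability by constraint generation for tens of thousands of features, and propose it as an alternative to cross-validation.

The value bounds the error under two conditions. All $m$ confidence intervals for the feature expectations must be correct, and the LP must have constraints for every possible instance. Neither condition holds in practice. The default intervals extend one standard error to each side, so about a third of them miss, and constraints are imposed only at the $n$ training instances \citep{MRG23,BMP25}. We ask when the computed number is nevertheless an upper bound, and how this can be told from the data. Constant factors matter here, because the widths of the intervals multiply a term that can make up the whole value.

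Existing results do not settle the question. The analysis of reduced sets of instances in \citet[Section 5.1]{MRG23} needs more instances than features. The guarantees for minimax boosting in \citet{MA25} use a simultaneous deviation bound for all the features. Rademacher bounds for L1-constrained predictors validate the binary LP at about $2\sqrt{2\log(2m)}$ standard errors for $\pm1$ features \citep{KP02,KST08}, and the sharper margin bounds of \citet{LS25} are tight up to unspecified constants. Sharp constants are known for Gaussian features \citep{ZKSSS22}. Fitting random labels is the idea behind Rademacher penalties \citep{K01,BBL02}, and related refitting schemes appear in \citet{GBKL21} and \citet{W25}. Rademacher penalties lose a factor of two in symmetrization, and they require a class of rules that is fixed before the data are seen, whereas the feasible set of the LP depends on the sample. \citet{KC26} remove the factor of two for centered multipliers that are independent of the design, which is a different setting from ours.

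This paper shows that random labels are essentially the least favorable case for the computed value. Our contributions are the following.
\begin{itemize}
\item We prove that the error of an MRC exceeds the computed value by at most
\[
C\Big[\log m\,\log n\,\Big(\Gamma+\sqrt{(\log n)/n}\Big)\Big]^{1/3},
\]
where $\Gamma$ is the value of one LP with random signs and the \emph{same} confidence vector (Theorem~\ref{th:main}). This holds for any bounded feature mapping and any fixed number of classes.
\item For the binary LP, $\Gamma$ is the amount by which the value falls below $1/2$ under coin-flip labels. Hence, for each distribution of instances, the bound is valid to polynomial accuracy for all labelings if and only if it is so for random labels (Corollary~\ref{cor}).
\item We show that $\sqrt{2\log(m/n)}$ standard errors suffice for the binary LP under every distribution, and that no smaller multiple of this width does (Theorem~\ref{th:sharp}).
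\item We give three examples that mark the limits of these results. In one of them, one-hot features give value $0$ and error $1/2$ although all the confidence intervals are correct.
\end{itemize}

\paragraph{Notations:} Vectors are written in bold. The operations $|\cdot|$ and $(\cdot)_+$ and the inequalities $\preceq,\succeq$ act on each component. We write $\V{e}_j$ for the standard basis vectors, $\V{1}$ for the all-ones vector, and $[u]_0^1=\min\{1,(u)_+\}$. Logarithms are natural. The constant $C\ge1$ may change from line to line, and depends only on the quantities $K$ and $\sigma_0$ introduced below.

\section{Preliminaries}

This section fixes the setting and describes the LP as it is solved in practice.

\subsection{Problem formulation}

The training samples $\xi_i=(x_i,y_i)$, $i=1,\dots,n$, are independent draws from a distribution $\p^*$ on $\mathcal X\times\mathcal Y$, where $|\mathcal Y|=K\ge2$. A rule $\h$ outputs label $y$ at $x$ with probability $\h(y|x)$, and its risk is $\Risk(\h)=1-\E_{\p^*}\h(y|x)$. We consider a feature mapping $\Phi:\mathcal X\times\mathcal Y\to[-1,1]^m$, with $m,n\ge3$. Two standard choices are built from features $\Psi(x)$ of the instance:
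\[
\text{one-hot: }\ \Phi(x,y)=\V e_y\otimes\Psi(x),\qquad
\text{signed: }\ \Phi(x,y)=y\Psi(x)\ \text{ for }\mathcal Y=\{-1,1\}.
\]
The vectors $\btau$ and $\V s$ contain the sample means and sample standard deviations of $\Phi(x_i,y_i)$.

\subsection{Minimax risk classifiers on the training instances}

For a confidence vector $\blam\succeq\V0$, the coefficients of an MRC minimize
\begin{equation}\label{eq:obj}
\R_{\blam}(\bmu)=1-\btau\T\bmu+\max_{i\le n}\varphi(\bmu,x_i)+\blam\T|\bmu|,\qquad
\varphi(\bmu,x)=\max_{\emptyset\ne\mathcal C\subseteq\mathcal Y}\frac{\sum_{y\in\mathcal C}\Phi(x,y)\T\bmu-1}{|\mathcal C|}.
\end{equation}
We denote a minimizer by $\bmu^*$ and the minimum by $\R^*$. \citet{BMP23} take $\blam=\V s/\sqrt n$, and each iteration of their algorithm returns some $\bmu$ together with its objective value. Our upper bounds hold for all $\bmu$ at once, so they cover every iterate.

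Each $\bmu$ defines the rule
\begin{equation}\label{eq:rule}
\h_{\bmu}(y|x)=\big(\Phi(x,y)\T\bmu-\varphi(\bmu,x)\big)_+ .
\end{equation}
These numbers sum to one by the definition of $\varphi$. We also write $\h_{\bmu}(\xi)$ for $\xi=(x,y)$. The deterministic MRC, which outputs $\arg\max_y\Phi(x,y)\T\bmu$, has risk at most $2\Risk(\h_{\bmu})$. The randomized rule of \citet{BMP23} instead subtracts the maximum of $\varphi$ and then normalizes. It has the same deterministic version.

For the signed mapping, the objective is $\max\{\frac12,\max_i|\Psi(x_i)\T\bmu|\}-\btau\T\bmu+\blam\T|\bmu|$. If $\blam$ is positive and the inner maximum exceeds $\frac12$, shrinking $\bmu$ strictly decreases it. Therefore
\begin{equation}\label{eq:signed}
\R^*=\min\Big\{\tfrac12-\btau\T\bmu+\blam\T|\bmu|\ :\ |\Psi(x_i)\T\bmu|\le\tfrac12\ \text{ for all }i\Big\},
\end{equation}
which is also the LP of minimax boosting \citep{MA25} on the training instances. In this case $\h_{\bmu}(y|x)=[\frac12+y\Psi(x)\T\bmu]_0^1$, and the two randomized rules coincide for every $\bmu$ feasible in \eqref{eq:signed}.

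For any mapping, \eqref{eq:rule} implies
\begin{equation}\label{eq:train}
\R_{\blam}(\bmu)-\blam\T|\bmu|\ \ge\ 1-\frac1n\sum_{i=1}^n\h_{\bmu}(\xi_i)\ \ge\ 0 .
\end{equation}
For a distribution $\q$, define
\[
G_{\q}(\blam)=\sup_{\bmu}\Big\{\frac1n\sum_{i=1}^n\h_{\bmu}(\xi_i)-\E_{\q}\h_{\bmu}-\blam\T|\bmu|\Big\}\in[0,1].
\]
The choice $\bmu=\V0$ gives zero, so the supremum can be restricted to $\blam\T|\bmu|\le1$. By \eqref{eq:train},
\begin{equation}\label{eq:gap}
\Risk(\h_{\bmu})\le\R_{\blam}(\bmu)+G_{\p^*}(\blam)\qquad\text{for all }\bmu .
\end{equation}

\section{Validity of the worst-case error probability in high dimensions}

This section describes the test, proves its guarantee, and determines the width that is needed in the worst case.

\subsection{LP formulation of the random-label test}

For $\xi=(x,y)$, let $y^{(1)},\dots,y^{(K-1)}$ be the labels other than $y$, and define the contrasts
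\[
\V z_l(\xi)=\Big(1-\frac1K\Big)\big(\Phi(x,y)-\Phi(x,y^{(l)})\big)\in[-2,2]^m .
\]
Draw independent uniform signs $\varepsilon_{il}$ and put $\bzeta=\frac1n\sum_{i,l}\varepsilon_{il}\V z_l(\xi_i)$. The test computes
\begin{equation}\label{eq:test}
\Gamma_{\blam}=\max\Big\{\bzeta\T\bmu-\blam\T|\bmu|\ :\ |\V z_l(\xi_i)\T\bmu|\le\tfrac12\ \text{ for all }i,l\Big\}\ \ge 0.
\end{equation}
For the signed mapping we have $\V z_1(x,y)=y\Psi(x)$. Thus $\frac12-\Gamma_{\blam}$ is exactly the value of \eqref{eq:signed} for the coin-flip labels $\varepsilon_{i1}y_i$, with $\blam$ unchanged. Algorithm~\ref{alg} uses the test to choose the width of the confidence vector.

\begin{algorithm}[h]
\caption{Calibration with random labels}\label{alg}
\begin{algorithmic}[1]
\Require training samples, vector $\V s$ with positive components, tolerance $\Gamma_{\max}\ge0$
\State Draw the signs once and set $\kappa\gets1$
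\While{$\Gamma_{\kappa\V s/\sqrt n}>\Gamma_{\max}$}
\State $\kappa\gets(1+1/\log n)\,\kappa$
\EndWhile
\State \Return $\bmu^*$ and $\R^*$ for the true labels and $\blam=\kappa\V s/\sqrt n$
\end{algorithmic}
\end{algorithm}

\subsection{Comparison with a linear process}

We avoid the usual symmetrization by comparing Poisson processes. Let $\nu$ be a finite measure with bounded support on a Euclidean space. We write $\V X_\nu$ for the sum of the points of a Poisson process with intensity $\nu$, minus its mean. If a component $X$ of this vector has variance $v$ and jumps bounded by $b$, then $\log\E e^{\pm sX}\le vs^2/(2-2bs/3)$ for $0\le s<3/b$. This gives Bernstein's inequality \citep[Section 2.4]{BLM13},
\begin{equation}\label{eq:bern}
\mathbb P\big\{|X|>\sqrt{2vr}+br/3\big\}\le2e^{-r}.
\end{equation}
For a smooth function $F$, let $D_F(\V v,\V u)=F(\V v+\V u)-F(\V v)-\nabla F(\V v)\T\V u$. The first lemma is the interpolation method for infinitely divisible laws; see \citet{ST93} and \citet{HPS98}.

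\begin{lemma}\label{lem:interp}
Let $F$ be smooth with bounded first and second derivatives. If $\int D_F(\V v,\cdot)\,d\nu_0\le\int D_F(\V v,\cdot)\,d\nu_1$ for all $\V v$, then $\E F(\V X_{\nu_0})\le\E F(\V X_{\nu_1})$.
\end{lemma}
\begin{proof}
Adding $\delta\nu_j$ to the intensity adds an independent copy of $\V X_{\delta\nu_j}$. That copy has drift $-\delta\int\V u\,d\nu_j$, has one jump with probability $\delta\int d\nu_j+O(\delta^2)$, and has more jumps with probability $O(\delta^2)$. Hence $(s_0,s_1)\mapsto\E F(\V X_{s_0\nu_0+s_1\nu_1})$ has the continuous partial derivatives $\E\int D_F(\V X_{s_0\nu_0+s_1\nu_1},\cdot)\,d\nu_j$, $j=0,1$. It is therefore nondecreasing along the segment from $(1,0)$ to $(0,1)$.
\end{proof}

The second lemma plays the role of the contraction principle of \citet{LT91}, but applies to the centered empirical process itself.

\begin{lemma}\label{lem:contr}
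Let $\xi_1,\dots,\xi_n$ be independent with law $\q$. Let $\V X=\V X_\nu$, where $\nu=n\sum_l\mathrm{Law}(\V z_l(\xi))$ for $\xi\sim\q$.
\begin{enumerate}
\item[(a)] For every bounded set $\mathcal T\subset\mathbb R^m$ and every continuous function $c$ on $\mathbb R^m$,
\[
\E\sup_{\bmu\in\mathcal T}\Big\{\frac1n\sum_{i=1}^n\h_{\bmu}(\xi_i)-\E_{\q}\h_{\bmu}-c(\bmu)\Big\}\le\E\sup_{\bmu\in\mathcal T}\Big\{\frac{\bmu\T\V X}{n}-c(\bmu)\Big\}+\frac1{\sqrt n}.
\]
\item[(b)] If $\bar\blam$ is a fixed positive vector and $\{\bmu:\bar\blam\T|\bmu|\le1\}$ is the union of fixed nonempty sets $\mathcal T_1,\dots,\mathcal T_J$, then
\[
\E\,G_{\q}(\bar\blam)\le\max_{j\le J}\E\sup_{\bmu\in\mathcal T_j}\Big\{\frac{\bmu\T\V X}{n}-\bar\blam\T|\bmu|\Big\}+\sqrt{\frac{\log J}{2n}}+\frac1{\sqrt n}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{eq:lip}
\h_{\bmu}(\xi)-\h_{\bmu'}(\xi)\le\max_l\big((\bmu-\bmu')\T\V z_l(\xi)\big)_+ .
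\end{equation}
Suppose the left side equals $a>0$ at $\xi=(x,y)$. Then the probability of some label $y'\ne y$ decreases by at least $a/(K-1)$ from $\bmu'$ to $\bmu$. With $\delta=\varphi(\bmu,x)-\varphi(\bmu',x)$, the inequality $(u)_+-(v)_+\le(u-v)_+$ gives
\[
a\le\Phi(x,y)\T(\bmu-\bmu')-\delta,\qquad \frac a{K-1}\le\delta-\Phi(x,y')\T(\bmu-\bmu').
\]
Adding the two inequalities proves \eqref{eq:lip}.

For (a), continuity in $\bmu$ and monotone convergence allow us to take $\mathcal T$ finite. On $\mathbb R^{\mathcal T}$ define $F(\V v)=\E\max_{\bmu}\{v_{\bmu}-nc(\bmu)+\eta g_{\bmu}\}$, where $\eta>0$ and the $g_{\bmu}$ are independent standard Gaussians. Let $\bmu^\circ$ be the almost surely unique maximizer, and let $d_{\bmu}\ge0$ be the amount by which the term of $\bmu$ falls short of the maximum. Then $\nabla F(\V v)=\E\,\V e_{\bmu^\circ}$, so that
\[
D_F(\V v,\V u)=\E\max_{\bmu}\{u_{\bmu}-u_{\bmu^\circ}-d_{\bmu}\}.
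\]
By \eqref{eq:lip} and $d_{\bmu}\ge0$,
\[
\max_{\bmu}\{\h_{\bmu}(\xi)-\h_{\bmu^\circ}(\xi)-d_{\bmu}\}\le\sum_l\max_{\bmu}\{(\bmu-\bmu^\circ)\T\V z_l(\xi)-d_{\bmu}\},
\]
because each term on the right is nonnegative. Hence Lemma~\ref{lem:interp} applies to $\nu_0=n\,\mathrm{Law}((\h_{\bmu}(\xi))_{\bmu})$ and $\nu_1=n\sum_l\mathrm{Law}((\bmu\T\V z_l(\xi))_{\bmu})$. Letting $\eta\to0$ proves (a), without its last term, when the sum runs over $\Pi$ samples for an independent Poisson variable $\Pi$ with mean $n$. Since $0\le\h_{\bmu}\le1$, replacing $\Pi$ by $n$ costs at most $\E|\Pi-n|/n\le1/\sqrt n$.

For (b), the supremum over each $\mathcal T_j$ in the definition of $G_{\q}$ changes by at most $1/n$ when one sample is replaced. It is therefore sub-Gaussian with variance factor $1/(4n)$. The expected maximum of the $J$ suprema thus exceeds their largest expectation by at most $\sqrt{\log J/(2n)}$, and (a) bounds each expectation.
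\end{proof}

\subsection{Theoretical analysis of the test}

The next theorem is our main result. It shows that a single draw of random signs controls the amount by which the error can exceed the reported value.

\begin{theorem}\label{th:main}
Let $0<\sigma_0\le1$ and let $\bar{\V s}\succeq\sigma_0\V1$ be a deterministic vector. With probability at least $1-C/n$ over the samples and the signs,
\begin{equation}\label{eq:main}
\Risk(\h_{\bmu})\le\R_{\blam}(\bmu)+C\Big[\log m\,\log n\,\Big(\Gamma_{\blam}+\sqrt{\frac{\log n}{n}}\Big)\Big]^{1/3}+C\omega
\end{equation}
holds simultaneously for all $\bmu$, all $\kappa\ge1$, all $\omega\in[0,\frac14]$, and all $\blam$ with $|\sqrt n\,\blam-\kappa\bar{\V s}|\preceq\omega\kappa\bar{\V s}$.
\end{theorem}

\begin{proof}
Write $A^2=\log m\log n\ge1$, $t=\sqrt{(\log n)/n}$ and $B=\sqrt n/\sigma_0$. We may assume that $n$ is large and that $\log m\le\sqrt n$, since the claim is trivial otherwise. By \eqref{eq:gap}, it suffices to prove
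\begin{equation}\label{eq:goal}
G_{\p^*}(\blam)\le C\big[A^2(\Gamma_{\blam}+t)\big]^{1/3}+C\omega .
\end{equation}
We first fix $\kappa$ and put $\bar\blam=\kappa\bar{\V s}/\sqrt n$ and $\|\bmu\|=\bar\blam\T|\bmu|$, so that $\|\bmu\|_1\le B\|\bmu\|$. We show that, with probability at least $1-C/n^2$, inequality \eqref{eq:goal} holds for all $\omega\le\frac12$ and all $\blam$ with $|\blam-\bar\blam|\preceq\omega\bar\blam$. For such $\blam$, the condition $\blam\T|\bmu|\le1$ implies $\|\bmu\|\le2$, and hence
\begin{equation}\label{eq:perturb}
G_{\p^*}(\blam)\le G_{\p^*}(\bar\blam)+2\omega .
\end{equation}

\emph{Step 1: reduction to finite support.} Let $\q$ be the empirical distribution of $N=n^8$ independent draws from $\p^*$. We may draw the training samples independently from $\q$. Indeed, their joint law is then within total variation $n^2/N$ of the original law, as this bounds the probability of picking an index twice. Lemma~\ref{lem:contr}(a) with $N$ samples and $c=0$, followed by \eqref{eq:bern} and a union bound, gives
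\[
\E\sup_{\|\bmu\|\le1}\{\E_{\q}\h_{\bmu}-\E_{\p^*}\h_{\bmu}\}\le CB\sqrt{(\log m)/N}\le Cn^{-3}.
\]
This supremum is nonnegative, so it is at most $1/n$ with probability at least $1-C/n^2$. From now on we condition on $\q$, and we put $D=\E\,G_{\q}(\bar\blam)\in[0,1]$. By the bounded differences inequality, $G_{\q}(\bar\blam)\le D+t$ with probability at least $1-n^{-2}$. On these two events,
\begin{equation}\label{eq:D}
G_{\p^*}(\bar\blam)\le D+t+1/n .
\end{equation}

\emph{Step 2: localization.} Let $M\in[1,\sqrt n]$ be a number that may depend on $\q$ but not on the training samples or signs. Define the seminorm $|\bmu|_{\q}=\max|\bmu\T\V z_l(\xi)|$, where the maximum is over $l$ and over $\xi$ in the support of $\q$.

We use Maurey's sampling argument, as in \citet{SFBL98}. Given $\|\bmu\|\le1$, consider the random vector that equals $\mathrm{sign}(\mu_j)\V e_j/\bar\lambda_j$ with probability $\bar\lambda_j|\mu_j|$ and equals $\V0$ otherwise. Let $\tilde\bmu$ be the average of $k$ independent copies. Then $\E\tilde\bmu=\bmu$, and $\E\|\tilde\bmu\|=\|\bmu\|$ because no cancellation occurs in the average. The inner product of each copy with a contrast lies in $[-2B,2B]$. By Hoeffding's inequality,
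\[
\mathbb P\{|\tilde\bmu-\bmu|_{\q}>M\}\le2KN e^{-kM^2/(8B^2)}\le n^{-2}
\]
for a suitable integer $k\le Cn(\log n)/M^2$. Let $\mathcal L$ be the set of all averages of $k$ vectors from $\{\V0\}\cup\{\pm\V e_j/\bar\lambda_j\}_{j\le m}$. It lies in the unit ball and satisfies
\begin{equation}\label{eq:count}
\log|\mathcal L|\le k\log(2m+1)\le CnA^2/M^2 .
\end{equation}
For $\V a\in\mathcal L$, let
\[
\mathcal T_{\V a}=\{\bmu:\|\bmu\|\le1,\ |\bmu-\V a|_{\q}\le M\},\qquad
\mathcal L_{\V a}=\{\V b\in\mathcal L:|\V b-\V a|_{\q}\le2M\}.
\]
The sets $\mathcal T_{\V a}$ cover the unit ball. If $\bmu\in\mathcal T_{\V a}$, then $\tilde\bmu\in\mathcal L_{\V a}$ with probability at least $1-n^{-2}$. Therefore, for every vector $\V v$,
\[
\bmu\T\V v-\|\bmu\|=\E\{\tilde\bmu\T\V v-\|\tilde\bmu\|\}\le\max_{\V b\in\mathcal L_{\V a}}\{\V b\T\V v-\|\V b\|\}+n^{-2}(2B\|\V v\|_\infty+1).
\]
We apply this to $\V v=\V X/n$, with $\V X$ as in Lemma~\ref{lem:contr}, and note that $\E\|\V X\|_\infty\le4Kn$. Lemma~\ref{lem:contr}(b) and \eqref{eq:count} then give an $\V a\in\mathcal L$ such that
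\begin{equation}\label{eq:local}
D\le\E\max_{\V b\in\mathcal L_{\V a}}\Big\{\frac{\V b\T\V X}n-\|\V b\|\Big\}+\frac{CA}{M}.
\end{equation}

\emph{Step 3: introducing random signs.} Let $\V w=\sum_l\varepsilon_l\V z_l(\xi)$, with $\xi\sim\q$ and independent uniform signs $\varepsilon_l$, and let $\V Y=\V X_{n\mathrm{Law}(\V w)}$. For $\gamma\in(0,1]$, put $\beta=\gamma/(16KM)$ and
\[
F(\V v)=\frac1\beta\log\sum_{\V b\in\mathcal L_{\V a}}e^{\beta(\V b\T\V v-n\|\V b\|)} .
\]
This smoothed maximum, familiar from Gaussian comparison \citep{C05}, exceeds the true maximum by an amount between $0$ and $\log|\mathcal L|/\beta$. We have $\V u\T\nabla^2F(\V v)\V u=\beta\,\mathrm{Var}_{\pi_{\V v}}(\V b\T\V u)$, where $\pi_{\V v}$ is the distribution on $\mathcal L_{\V a}$ proportional to the summands.

Let $\V u$ be $\V z_l(\xi)$ or $(1+\gamma)\V w$. Then $|(\V b-\V a)\T\V u|\le4KM$ on $\mathcal L_{\V a}$, so the ratio $\pi_{\V v+s\V u}/\pi_{\V v}$ lies in $[e^{-\gamma/2},e^{\gamma/2}]$ for $s\in[0,1]$. The corresponding variances differ by at most the same factors, since a variance is a minimum of mean squared deviations. With $\V H=\nabla^2F(\V v)$, Taylor's formula gives
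\[
D_F(\V v,\V z_l)\le\tfrac12e^{\gamma/2}\,\V z_l\T\V H\V z_l,\qquad
D_F(\V v,(1+\gamma)\V w)\ge\tfrac12e^{-\gamma/2}(1+\gamma)^2\,\V w\T\V H\V w .
\]
The average of $\V w\T\V H\V w$ over the signs is $\sum_l\V z_l\T\V H\V z_l$, and $(1+\gamma)^2\ge e^\gamma$. Lemma~\ref{lem:interp} thus yields $\E F(\V X)\le\E F((1+\gamma)\V Y)$. Using \eqref{eq:count} and $\|\V b\|\le1$, we obtain
\begin{equation}\label{eq:signs}
\E\max_{\V b\in\mathcal L_{\V a}}\Big\{\frac{\V b\T\V X}n-\|\V b\|\Big\}\le(1+\gamma)\,\E\max_{\V b\in\mathcal L_{\V a}}\Big\{\frac{\V b\T\V Y}n-\|\V b\|\Big\}+\gamma+\frac{CA^2}{M\gamma}.
\end{equation}

\emph{Step 4: passing to the test.} Define
\[
S(\V v)=\max\{\bmu\T\V v-\|\bmu\|:\ \|\bmu\|\le1,\ |\bmu|_{\q}\le2M\}\ge0 .
\]
For $\V b,\V b'\in\mathcal L_{\V a}$, the vector $(\V b-\V b')/2$ is feasible in this maximum. Since $\V Y$ is symmetric,
\[
\E\max_{\V b\in\mathcal L_{\V a}}\Big\{\frac{\V b\T\V Y}n-\|\V b\|\Big\}
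=\E\max_{\V b,\V b'\in\mathcal L_{\V a}}\Big\{\frac{(\V b-\V b')\T\V Y}{2n}-\frac{\|\V b\|+\|\V b'\|}2\Big\}\le\E\,S(\V Y/n).
\]
The vector $\V Y$ is a sum of a Poisson number of copies of $\V w$, and $n\bzeta$ is a sum of $n$ copies. Adding or removing one copy changes $S$ by at most $2KM/n$. Hence $\E\,S(\V Y/n)\le\E\,S(\bzeta)+2KM/\sqrt n$. By the bounded differences inequality, $\E\,S(\bzeta)\le S(\bzeta)+4KMt$ with probability at least $1-n^{-2}$.

If $\bmu$ is feasible for $S$, then $\bmu/(4M)$ is feasible in \eqref{eq:test} and $\blam\T|\bmu|\le\|\bmu\|+\omega$. Thus $S(\bzeta)\le4M\Gamma_{\blam}+\omega$. We combine these bounds with \eqref{eq:local} and \eqref{eq:signs}, taking $\gamma=A/\sqrt M$. For a constant $C_1\ge1$, with probability at least $1-n^{-2}$ and for all admissible $\omega$ and $\blam$,
\begin{equation}\label{eq:M}
D\le C_1\Big(M(\Gamma_{\blam}+t)+\frac A{\sqrt M}+\omega\Big).
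\end{equation}
When $A/\sqrt M>1$ this choice of $\gamma$ is not allowed, but then \eqref{eq:M} follows from $D\le1$.

\emph{Step 5: choice of $M$ and of the grid.} Assume $D>0$ and set $M=(2C_1A/D)^2\ge1$, which does not depend on the training samples or signs. If $M>\sqrt n$, then $D^3\le D^2\le4C_1^2A^2t$. Otherwise \eqref{eq:M} gives $D/2\le C_1M(\Gamma_{\blam}+t)+C_1\omega$, so either $D\le4C_1\omega$ or $D^3\le16C_1^3A^2(\Gamma_{\blam}+t)$. In every case, \eqref{eq:perturb} and \eqref{eq:D} yield \eqref{eq:goal}.

It remains to cover all $\kappa$. By \eqref{eq:lip}, $|\h_{\bmu}-1/K|\le2\|\bmu\|_1$, so $G_{\p^*}(\blam)=0$ whenever $\blam\succeq4\cdot\V1$. This settles $\kappa\ge6B$. For smaller $\kappa$ we take a union bound over the at most $Cn$ powers of $1+1/\sqrt n$ in $[1,6B]$. Rounding $\kappa$ down to this grid increases $\omega$ by at most $2/\sqrt n$, which the first term of \eqref{eq:goal} absorbs.
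\end{proof}

Theorem~\ref{th:main} covers the confidence vectors $\blam=\kappa\V s/\sqrt n$ whenever the components of $\Phi$ have standard deviation at least $\sigma_0$ under $\p^*$. To see this, let $\bar{\V s}$ contain those standard deviations. Hoeffding's inequality gives $\omega\le C\sqrt{\log(mn)/n}$ with probability at least $1-1/n$, and the last term of \eqref{eq:main} is then absorbed by the preceding one. Since the bound is uniform in $\kappa$, it applies to the output of Algorithm~\ref{alg}, with $\Gamma_{\max}$ in place of $\Gamma_{\blam}$. The remainder vanishes if $\Gamma_{\max}\log m\log n\to0$ and $\log m=o(\sqrt n/\log^{3/2}n)$.

For the signed mapping, passing the test is also necessary for a guarantee over all labelings. Let $\Omega(\p)=\E(\Risk(\h_{\bmu^*})-\R^*)_+$ be the expected amount by which the error exceeds the reported value when the data follow $\p$.

\begin{corollary}\label{cor}
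Consider the signed mapping and a deterministic $\blam\succeq(\sigma_0/\sqrt n)\V1$. Fix any distribution $\p_x$ of instances, and let $\p_0$ have marginal $\p_x$ and independent uniform labels. Then
\[
\Omega(\p_0)\le\sup_{\p\text{ with marginal }\p_x}\Omega(\p)\le C\Big[\log m\,\log n\,\Big(\Omega(\p_0)+\sqrt{\frac{\log n}n}\Big)\Big]^{1/3}.
\]
\end{corollary}
\begin{proof}
The first inequality is immediate. Under $\p_0$, every rule has risk $\frac12$ and $\R^*\le\frac12$. Under any $\p$ with marginal $\p_x$, the pairs $(x_i,\varepsilon_{i1}y_i)$ are independent with law $\p_0$. Hence $\E\Gamma_{\blam}=\Omega(\p_0)$. The second inequality follows from Theorem~\ref{th:main} with $\bar{\V s}=\sqrt n\blam$, $\kappa=1$ and $\omega=0$, together with Jensen's inequality.
\end{proof}

In particular, if $\log m=n^{o(1)}$, the excess is polynomially small for all labelings of $\p_x$ exactly when it is polynomially small for random labels.

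\subsection{Worst-case width of the confidence vector}

The test adapts to the distribution of instances. For example, duplicating features does not change $\Gamma_{\blam}$. The next theorem gives a width that is sufficient without any test. Let $\V z=\V z_l(\xi)$ with $\xi\sim\p^*$ and $l$ uniform and independent of $\xi$, and put $\sigma_j^2=(K-1)\mathrm{Var}(z_j)$. For the signed mapping, $\sigma_j$ is the standard deviation of the $j$-th component of $\Phi$.

\begin{theorem}\label{th:prior}
Let $r\ge1$, let $1\le k\le m$ be an integer, and put $\bar\lambda_j=\sigma_j\sqrt{2r/n}+4r/(3n)$. With probability at least $1-\delta$, for all $\bmu$ and all $\blam\succeq\bar\blam$,
\[
\Risk(\h_{\bmu})\le\R_{\blam}(\bmu)+\frac{2me^{-r}}{kr}+\sqrt{\frac{k\log(4em/k)+\log(5n)}{2n}}+2\sqrt{\frac Kn}+\sqrt{\frac{\log(1/\delta)}{2n}}.
\]
\end{theorem}
\begin{proof}
By \eqref{eq:gap} and the bounded differences inequality, it suffices to bound $\E\,G_{\p^*}(\bar\blam)$ by the first three remainder terms. Let $\|\bmu\|=\bar\blam\T|\bmu|$. The vector in Lemma~\ref{lem:contr} can be written as
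\[
\V X=\V X^\circ+(\Pi-\E\Pi)\,\E\V z,
\]
where $\Pi$ is Poisson with mean $(K-1)n$ and $\V X^\circ$ is a sum of $\Pi$ independent copies of $\V z-\E\V z$. The component $X_j^\circ$ has variance $n\sigma_j^2$ and jumps bounded by $4$. By \eqref{eq:bern}, $U_j=|X_j^\circ|/(n\bar\lambda_j)$ satisfies $\mathbb P\{U_j>u\}\le2e^{-ur}$ for $u\ge1$. Hence $\E(U_j-1)_+\le2e^{-r}/r$.

For $\|\bmu\|\le1$, obtain $\V a$ by rounding each $\mu_j$ toward zero to a multiple of $1/(k\bar\lambda_j)$, and let $b=\lfloor\bmu\T\E\V z\rfloor$. We partition the unit ball according to $(\V a,b)$. There are at most $2^k\binom{m+k}k\le(4em/k)^k$ values of $\V a$. There are at most $5n$ values of $b$, because $|\bmu\T\E\V z|\le2\|\bmu\|_1\le3n/2$. In each part we have $\|\bmu-\V a\|\le\|\bmu\|$ and $\bar\lambda_j|\mu_j-a_j|\le1/k$, so
\[
\frac{\bmu\T\V X}n-\|\bmu\|\le\frac{\V a\T\V X^\circ+b(\Pi-\E\Pi)}n+\frac{|\Pi-\E\Pi|}n+\frac1k\sum_{j=1}^m(U_j-1)_+ .
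\]
The right side has expectation at most $\sqrt{K/n}+2me^{-r}/(kr)$. Lemma~\ref{lem:contr}(b) completes the proof.
\end{proof}

The separate treatment of large and small coefficients follows \citet{KP05}, and penalties of order $\sqrt{\log(m/k)/n}$ are familiar in sparse regression \citep{BLT18}. The last theorem shows that the resulting width is sharp, including its constant.

\begin{theorem}\label{th:sharp}
Consider the signed mapping with $\blam=\kappa\V s/\sqrt n$. Let $n\to\infty$ with $m/n\to\infty$ and $\log m=o(n)$, and put $\kappa_n=\sqrt{2\log(m/n)}$. The following statements hold with probability tending to one, uniformly in $\kappa>0$.
\begin{enumerate}
\item[(a)] If $\sigma_j\ge\sigma_0>0$ for all $j$, then $\Risk(\h_{\bmu})\le\max\{1,\kappa_n/\kappa\}\,\R_{\blam}(\bmu)+o(1)$ for all $\bmu$.
\item[(b)] If $\Psi(x)$ is uniform on $\{-1,1\}^m$ and independent of $y$, then every $\h_{\bmu}$ has risk $\frac12$, while
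\[
\R^*=\big(\tfrac12+o(1)\big)\min\{1,\kappa/\kappa_n\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $L=\log(m/n)$. Apply Theorem~\ref{th:prior} with $k=\lceil n/L^2\rceil$, $r=\log(m/k)$ and $\delta=1/n$. For large $n$ we have $L\le r\le L+2\log L$. The first remainder term equals $2/r$, and $k\log(4em/k)/n=O(1/L+L/n)$, so the remainder vanishes.

By Hoeffding's inequality, $s_j/\sigma_j\to1$ in probability, uniformly in $j$. Thus $\bar\blam\preceq(1+o(1))c\blam$ with $c=\max\{1,\kappa_n/\kappa\}$, and \eqref{eq:train} gives $\R_{\bar\blam}(\bmu)\le(1+o(1))c\,\R_{\blam}(\bmu)$. The factor $1+o(1)$ can be moved to the additive term, because the claim is trivial when $c\,\R_{\blam}(\bmu)>1$.

(b) The vector $y\Psi(x)$ is symmetric, so each risk is $\frac12$, and the lower bound on $\R^*$ follows from (a). For the upper bound, let $\V Z$ be the $n\times m$ matrix of independent uniform signs with rows $y_i\Psi(x_i)\T$. We claim that, with probability tending to one,
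\begin{equation}\label{eq:interp}
\V Z\V w=\V1\quad\text{for some }\V w\text{ with }\|\V w\|_1\le(1+o(1))\sqrt n/\kappa_n .
\end{equation}
A Gaussian counterpart of this estimate appears in \citet{WDY22}. Given the claim, the choices $\bmu=\V0$ and $\bmu=\V w/2$ in \eqref{eq:signed} finish the proof.

Fix $\eta\in(0,1)$ and let $\theta=(1-\eta)\kappa_n/\sqrt n$, so that $\theta\to0$ and $n\theta^2\to\infty$. By the moderate deviation principle \citep[Theorem 3.7.1]{DZ98}, a column of $\V Z$ has average at least $\theta$ with probability $e^{-(1+o(1))n\theta^2/2}=(n/m)^{(1-\eta)^2+o(1)}$. Set aside $9n$ columns, and let $\mathcal J$ index the remaining columns with average at least $\theta$. Then $|\mathcal J|/n\to\infty$ in probability.

Given $\mathcal J$, these columns are independent and have a common mean $\theta'\V1$ with $\theta'\ge\theta$. Let $\V w_0$ put weight $1/(|\mathcal J|\theta')$ on each of them. Then $\|\V w_0\|_1\le1/\theta$, and the conditional expectation of $\|\V1-\V Z\V w_0\|_2^2$ is at most $n/(|\mathcal J|\theta^2)$. The residual $\V1-\V Z\V w_0$ therefore has Euclidean norm $o(1/\theta)$ in probability.

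The smallest singular value of the $n\times9n$ matrix set aside is $(2+o(1))\sqrt n$ in probability \citep{BY93}. So the residual is a combination of those columns, with coefficients $\V w_1$ that satisfy $\|\V w_1\|_1\le3\sqrt n\|\V w_1\|_2=o(1/\theta)$. Taking $\V w=\V w_0+\V w_1$ and letting $\eta\to0$ slowly proves \eqref{eq:interp}.
\end{proof}

Simultaneous coverage is therefore unnecessary. In the setting of (b) with $m=n^a$ and $a>1$, the bound holds at $\kappa=\kappa_n$ although the expected number of wrong intervals is $n^{1+o(1)}$.

Algorithm~\ref{alg} reaches this threshold. Suppose that $m=n^a$, that $\E\Psi_j^2\ge\sigma_0^2$ for all $j$, and that the algorithm receives the empirical root mean squares of $\Psi$ as $\V s$. Apply Theorem~\ref{th:prior} to coin-flip labels with $r=(1+\eta)\log(m/n)$, $\delta=1/n$ and $k=\lceil n^{1-c}\rceil$, where $0<c<\min\{1,\eta(a-1)\}$. It shows that $\Gamma_{\blam}$ is polynomially small at $\kappa=(1+\eta)\kappa_n$, for each fixed $\eta>0$. With $\Gamma_{\max}=(\log n)^{-3}$ and probability tending to one, the algorithm thus stops at some $\kappa\le(1+o(1))\kappa_n$, and the remainder in \eqref{eq:main} vanishes.

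At the default $\kappa=1$, pure noise produces $\R^*\sim1/(2\kappa_n)$. For the dimensions of the eight binary data sets in \citet{BMP23}, this expression lies between $0.15$ and $0.19$, and the values reported there lie between $0.07$ and $0.24$. The comparison is only indicative, since the formula is asymptotic and real features are correlated.

\section{Examples}

The following examples show why the hypotheses and the test take the form they do.

\paragraph{Exponentially many features:} The dependence on $m$ in Theorem~\ref{th:main} cannot be removed. Let $x$ be uniform on $\{1,\dots,n^2\}$ and let $y=1$. Use the signed mapping with one feature $\Psi_{\mathcal S}$ for each set $\mathcal S$ of at most $n$ instances, equal to $1$ on $\mathcal S$ and $-\frac12$ elsewhere. Take $\blam=0.8\cdot\V1$. Since $\Psi_{\mathcal S}=\frac14\pm\frac34$, we have $\|\bzeta\|_\infty\le\frac34+|\sum_i\varepsilon_{i1}|/(4n)$. Hence $\Gamma_{\blam}=0$ with probability tending to one.

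For the true labels, every $\bmu$ feasible in \eqref{eq:signed} satisfies $\btau\T\bmu\le\min\{\frac12,\|\bmu\|_1\}$, so its objective is at least $0.4$. Equality is attained by weight $\frac12$ on the set of training instances. It requires $\btau\T\bmu=\|\bmu\|_1=\frac12$, which forces $\bmu\succeq\V0$. Thus $\R^*=0.4$, while every solution has risk
\[
\frac12-\sum_{\mathcal S}\mu_{\mathcal S}\,\E\Psi_{\mathcal S}\ge\frac34-\frac3{4n}.
\]

\paragraph{Three or more classes:} For $K\ge3$, the test \eqref{eq:test} cannot be replaced by a run with uniformly random labels. Use the one-hot mapping with $\Psi(x)$ uniform on $\{-1,1\}^d$ and $d=\lceil\exp(n^{1/4})\rceil$. Let $\blam=\rho\sqrt{2(\log d)/n}\,\V1$, where $\sqrt{K-1}/K<\rho<\frac12$. Taking $\mathcal C=\mathcal Y$ in \eqref{eq:obj} and averaging over $i$ gives
\[
\R_{\blam}(\bmu)\ge1-\frac1K-\V v\T\bmu+\blam\T|\bmu|,\qquad \V v=\frac1n\sum_{i=1}^n\Big(\V e_{y_i}-\frac{\V1}K\Big)\otimes\Psi(x_i).
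\]
For uniform labels, each component of $\V v$ is conditionally sub-Gaussian given the labels, with variance factor $(1+o(1))(K-1)/(K^2n)$. So $|\V v|\preceq\blam$ with probability tending to one, and then $\R^*=1-1/K$, which is the true error.

If all labels equal $1$, put the vector of \eqref{eq:interp} in the block of label $1$ and zeros elsewhere. This gives $\R^*\le\rho+o(1)<\frac12$. Yet every $\h_{\bmu}$ has risk at least $\frac12$. Indeed, \eqref{eq:rule} implies $\h_{\bmu}(1|x)\le[(1+u)/2]_0^1$ for the symmetric variable $u=(\Phi(x,1)-\Phi(x,2))\T\bmu$.

\paragraph{One-hot standard deviations:} For the one-hot mapping, no multiple of $\V s$ is safe in general. Let $x=(c,\V v)$, where $c$ is uniform on $\{1,2\}$ and $\V v$ is independent and uniform on $[-1,1]^n$. Let $y=c$ and $\Psi(x)=\V e_c\otimes\V v$. Then $\bmu$ has four blocks $\bmu_{y,c}$, and $m=4n$. Take $\blam=\kappa\V s/\sqrt n$ for any $\kappa>0$, and suppose that both classes occur in the sample.

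On the blocks with $y\ne c$, the vectors $\btau$, $\V s$ and $\E_{\p^*}\Phi$ all vanish. On the other blocks $\V s$ is almost surely positive, so all the intervals are correct once $\kappa$ is large. The vectors $\V v_i$ are almost surely linearly independent. We can therefore choose $\bmu_{y,y}=\V0$ and $\bmu_{y,c}\T\V v_i=-1$ for $y\ne c$ and all $i$, which gives objective $0$. By \eqref{eq:train}, $\R^*=0$ and every solution has $\bmu_{y,y}=\V0$. A zero objective then forces $\bmu_{y,c}\ne\V0$ for $y\ne c$.

On a new sample, the true label has score $0$, and the score of the other label has a continuous symmetric law. Both $\h_{\bmu^*}$ and the deterministic MRC thus have risk $\frac12$, and the normalized rule has risk at least $\frac14$. This does not contradict the bound of \citet{BMP23}, which assumes constraints on all of $\mathcal X$. It explains why Theorem~\ref{th:prior} uses the variances of the contrasts rather than those of $\Phi$.

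\section{Conclusion}

We have studied when the worst-case error probability of an MRC, computed on the training instances, bounds the error in high dimensions. For the binary LP, validity for all labelings reduces to validity for random labels, and the latter can be tested by one more run of the learning algorithm with the same confidence vector. In the worst case this requires $\sqrt{2\log(m/n)}$ standard errors. For general feature mappings and more classes, the test remains sufficient, but we have not shown that it is necessary. We also do not know whether the exponent $1/3$ is optimal. The constants in the remainders have not been optimized, and the bounds are not numerically informative for samples of about one hundred.

\end{document}
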